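# Which Models Can the Variety Loss Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for trajectory prediction are often trained and ranked with the variety, or Minimum over N (MoN), loss. Existing analyses describe its minimizer for a given ground truth. We ask the reverse question at fixed $N\ge2$: which models minimize the loss for some ground truth? On the line, these are exactly the compactly supported models, and a Markov chain driven by the model's samples produces such a ground truth. For log-concave data, the chain undoes the bias of the loss exactly, apart from tails that the minimizer does not determine. In every dimension $d\ge2$, the learnable models are nowhere dense. The reason is that an open dense set of models is *dominated*: another model has a smaller expected error at every possible outcome. This includes all sufficiently narrow multimodal Gaussian mixtures and, for $N\ge3$, the standard Gaussian in high dimension. On the line, no model is dominated.

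## 1. Introduction

A vehicle that plans among pedestrians and other vehicles must allow for several futures at once. Trajectory predictors therefore output samples from a distribution. A common way to score them is to draw $N$ samples and charge only for the one nearest to the observed trajectory.

Thiede and Brahma [1] studied what this loss teaches a model. Their one-dimensional, large-$N$ calculation gives the square root of the true density. For finite $N$, they assume that raising the learned density to a suitable power restores the truth.

This assumption concerns the inverse of the map from data to optimal model. It suggests a more basic question, which we have not seen asked: **what is the range of that map?** The expected MoN error of [1], as a function of the outcome, provides a possible obstruction. If one model's function lies everywhere below another's, then no data can make the second model optimal. Can that happen?

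Section 3 shows that it never happens on the line and is generic in higher dimensions. Section 4 draws the consequences for benchmarking. Section 5 gives an exact compensation on the line at finite $N$, and Section 6 works through two examples. The proofs are in the supplementary material.

## 2. Related work

The MoN loss was introduced for point cloud generation [2] and brought to trajectories by Social GAN [3]. It is also the distortion of a random quantizer. The classical large-$N$ theory [4, 5, 6] leads to the power $d/(d+1)$ of the data density, which agrees with [1] when $d=1$.

The closest work at finite $N$ is by Pronzato and Zhigljavsky [7]. They note that the loss is convex in the sampling law. For spherically symmetric data they prove an optimality criterion of Kiefer–Wolfowitz type [8] and compute minimizers. The convexity inequality and criterion in our Lemmas 1 and 2 are versions of theirs.

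Shahroudi, Lepson and Kull [9] showed that MoN is not a strictly proper scoring rule. Propriety compares scores averaged over outcomes, whereas we compare them at each outcome. Such comparisons go back to de Finetti. Under proper rules, they are used to eliminate forecasts that violate the probability axioms [10].

Domination that depends on dimension recalls Stein's paradox [11], and links between admissibility and Markov processes are due to Brown [12] and Eaton [13]. Our separation argument is the usual one from complete class theory [14]. The chain in Section 5 resembles the walk on spheres [15], with radii drawn from the model.

## 3. The Minimum over N loss and its range

Fix $N\ge2$ and put $n=N-1$. Models $P,Q$ and ground truths $\mu$ are probability laws on $\mathbb R^d$ with finite mean. We give this space the Wasserstein distance $W_1$. Write $|\cdot|$ for the Euclidean norm. Errors are measured in the norm

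$$\|x\|=\sum_{t=1}^T|x_t|,\qquad x_t\in\mathbb R^m,\quad d=mT.$$

For $T=1$ this is the Euclidean error used in [1]. For $m=2$ it is $T$ times the average displacement error (ADE) of a planar trajectory.

**Definition 1 (EMoN and MoN loss [1]).** For independent $Y_1,\dots,Y_N\sim P$, let

$$\mathrm{EMoN}_P(x)=\mathbb E\min_{i\le N}\|x-Y_i\|,\qquad L_N(\mu,P)=\int \mathrm{EMoN}_P\,d\mu .$$

**Definition 2.** A model is *learnable* if it minimizes $L_N(\mu,\cdot)$ over all models for some $\mu$. A model $P$ is *uniformly dominated*, with margin $\delta>0$, if some model $Q$ satisfies

$$\mathrm{EMoN}_Q(x)\le \mathrm{EMoN}_P(x)-\delta\qquad\text{for all }x\in\mathbb R^d.$$

A uniformly dominated model is not learnable. On the line, even the weakest form of domination is impossible.

**Theorem 1.** *Let $d=1$.*

*(a) If $\mathrm{EMoN}_Q\le\mathrm{EMoN}_P$ everywhere, then $Q=P$. In particular, $\mathrm{EMoN}_P$ determines $P$.*

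*(b) Every ground truth has exactly one minimizer. A model is learnable if and only if its support is compact.*

Thus the learnable models are dense on the line. This fails already in the plane.

**Theorem 2.** *Let $m\ge2$. Fix $J\ge2$ distinct points $a_j$, positive weights $p_j$ summing to one, and positive definite matrices $\Sigma_j$. There is $c>0$ such that, for all sufficiently small $\sigma>0$, the model*

$$\sum_{j=1}^Jp_j\,\mathcal N(a_j,\sigma^2\Sigma_j)$$

*is uniformly dominated with margin $c\sigma$.*

The dominating model adds centered noise to a small fraction of the samples. Noise in the first mode helps outcomes far from that mode, but may hurt those near it. To compensate these, we perturb the second mode along the direction joining the modes. This helps them whenever all samples fall in the second mode. We spread this second perturbation over a long transverse segment, so that no single outcome bears much of its cost. The segment is what requires a second dimension.

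**Corollary 1.** *If $m\ge2$, the uniformly dominated models form an open dense set, and the learnable models are nowhere dense.*

In high dimension, a single mode suffices.

**Theorem 3.** *Use the Euclidean error. For every $N\ge3$ there is $d_0(N)$ such that $\mathcal N(0,I_d)$ is uniformly dominated for all $d\ge d_0(N)$.*

## 4. MoN as a metric

Suppose the data have exactly one of the laws $P$ in Theorems 2 and 3. Then one fixed wrong model $Q$ has a better expected score than the truth on every test point, and hence on every test set. Reweighting the test set or restricting it to rare events cannot reverse the ranking. Under a proper scoring rule this is impossible, as averaging over $P$ shows.

Both models use $N$ independent samples, so the advantage does not come from stratification or other coordination between samples.

The effect is also stable. By Lemma 1 below, the same $Q$ dominates every model at distance less than $\delta/N$ from $P$. At the given $N$, therefore, $P$ cannot even be approximated by MoN minimizers, however the training distribution is chosen.

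## 5. Recovering the ground truth

Let $P$ be a compactly supported model on the line, other than a point mass. Let $[a,b]$ be the convex hull of its support, and put $\operatorname{clip}(x)=\min(b,\max(a,x))$.

**Algorithm 1.** Start at any $x\in[a,b]$ and repeat:

1. Draw $N-1$ fresh samples from $P$.
2. Let $R$ be the distance from $x$ to the nearest one.
3. Replace $x$ by $\operatorname{clip}(x+R)$ or $\operatorname{clip}(x-R)$, each with probability $1/2$.

**Theorem 4.**

*(a) This chain has a unique stationary law $\pi_P$, to which it converges geometrically in total variation. The law $\pi_P$ has atoms at $a$ and $b$, and $P$ minimizes $L_N(\pi_P,\cdot)$.*

*(b) If $P$ minimizes $L_N(\mu,\cdot)$ and its support is all of $[a,b]$, then $\pi_P$ is the law of $\operatorname{clip}(X)$ for $X\sim\mu$.*

*(c) If $\mu$ has a log-concave density, the support of its minimizer is a nondegenerate compact interval, so (b) applies.*

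In case (b), the algorithm recovers $\mu$ exactly on $(a,b)$, together with the mass of each tail. It needs no density estimate and no fitted exponent. The minimizer does not determine the shape of the tails, since $\mu$ and its clipped version have the same minimizer.

## 6. Examples

**Uniform data.** Let $\mu$ be uniform on $[0,1]$ and $N=2$. The minimizer is uniform on $[1/6,5/6]$, as verified at the end of the supplement. Every power transformation leaves this model unchanged. Algorithm 1 returns the correct density $1$ on $(1/6,5/6)$ and mass $1/6$ at each end.

**Two outcomes.** Let $P=q\delta_0+(1-q)\delta_1$ with $0<q<1$. The chain moves from $0$ to $1$ with probability $(1-q)^n/2$, and back with probability $q^n/2$. Its stationary odds are $(q/(1-q))^n$. For data on two points, the exact compensation is therefore the power $N-1$.

## 7. Conclusion

On the line, the variety loss can produce every compactly supported model, and for log-concave data its bias can be inverted up to the tails. In higher dimensions, its minimizers form a nowhere dense set, and a generic model loses to a competitor at every outcome.

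The domination results are qualitative. The margin we construct in Theorem 2 is small, and we give no explicit bound on $d_0(N)$. We also do not settle the case $N=2$ of Theorem 3.

## 8. Supplementary Material

### 8.1 The first variation

Given $P$, let $R(x)$ be the distance from $x$ to the nearest of $n$ independent samples. The expected gain from one more sample at $y$ is

$$K(x,y)=\mathbb E\,(R(x)-\|x-y\|)_+ .$$

It is 1-Lipschitz in $y$. Given also $\mu$, let $X\sim\mu$ be independent of the samples, and put $G(y)=\mathbb E K(X,y)$.

**Lemma 1.** *For a model $P'$, put $D(x)=\int K(x,y)\,(P'-P)(dy)$. Let $Q=(1-\varepsilon)P+\varepsilon P'$ with $0<\varepsilon\le1$. Then*

$$0\le \mathrm{EMoN}_Q(x)-\mathrm{EMoN}_P(x)+N\varepsilon D(x)\le N^2\varepsilon^2W_1(P,P').\tag{1}$$

*Equality on the left forces $\|x-\cdot\|$ to have the same law under $P$ and $P'$. Moreover, $|\mathrm{EMoN}_{P'}-\mathrm{EMoN}_P|\le NW_1(P,P')$.*

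*Proof.* Let $S$ and $\tilde S$ be the survival functions of $\|x-\cdot\|$ under $P$ and $P'$. Then

$$\mathrm{EMoN}_P(x)=\int_0^\infty S^N,\qquad D(x)=\int_0^\infty S^n(S-\tilde S),\qquad \int_0^\infty|S-\tilde S|\le W_1(P,P').$$

On $[0,1]$, the function $s^N$ is strictly convex and $N$-Lipschitz, with second derivative at most $N^2$. Apply these facts under the integral. ∎

In particular, if $D\ge\delta>0$ everywhere and $W_1(P,P')\le\omega$, the choice $\varepsilon=\delta/(2N\omega)$ shows that

$$P\text{ is uniformly dominated with margin }\delta^2/(4\omega).\tag{2}$$

This choice is allowed because $D\le W_1(P,P')$.

**Lemma 2.** *A model $P$ minimizes $L_N(\mu,\cdot)$ if and only if $G$ attains its global maximum at every point of $\operatorname{supp}P$. Minimizers exist and have compact support.*

*Proof.* By (1), $P$ is a minimizer exactly when $\int G\,d(P'-P)\le0$ for all $P'$. As $G$ is continuous, this is the stated criterion.

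For existence, first allow all probability laws. The loss is weakly lower semicontinuous. Its sublevel sets are tight, since $L_N(\mu,P)\ge tP(\|y\|>t)^N-\mathbb E\|X\|$. So a minimizer exists in this larger class.

Let $P$ be a minimizer in either class, and put $h(y)=\mathbb E\min(R(X),\|X-y\|)$. This function is finite and continuous, and $\int h\,dP=L_N(\mu,P)$. The derivative of the loss in the direction $\delta_y-P$ is $N(h(y)-L_N(\mu,P))$, and it must be nonnegative. Hence $h=\min h$ on $\operatorname{supp}P$.

Fatou's lemma gives $\liminf_{\|y\|\to\infty}h(y)\ge\mathbb ER(X)$. This exceeds $\min h$ unless $R(X)=0$ almost surely, in which case $P=\mu$ is a point mass. In both cases the support is compact. ∎

### 8.2 Proof of Theorem 1

Below, $\pm$ denotes an independent fair sign. On the line, for $r\ge0$,

$$(r-|z|)_+=\tfrac12\big(|z+r|+|z-r|\big)-|z|.\tag{3}$$

We also use the following observation. *If $|x-\cdot|$ has the same law under $P$ and $Q$ for two different points $x$, then $P=Q$.* Indeed, $Q-P$ is odd under reflection in each of the two points. It is therefore a finite signed measure invariant under a nonzero translation, so it vanishes.

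**(a)** Apply Lemma 1 with $P'=Q$ and $\varepsilon=1$. The hypothesis gives $D\ge0$. The function $u(x)=\int|x-y|\,(Q-P)(dy)$ is continuous, with finite limits at both ends of the line. By (3),

$$D(x)=\mathbb E\,u(x\pm R(x))-u(x).$$

Suppose $u$ does not attain its supremum. After reflecting if necessary, $u<u(+\infty)$ everywhere. For $x$ to the right of all $n$ samples, $x-R(x)$ is their maximum $M$. Bounded convergence gives

$$\lim_{x\to\infty}D(x)=\tfrac12\big(\mathbb Eu(M)-u(+\infty)\big)<0,$$

a contradiction.

So $u$ has a maximum point $x_0$. At any such point $D(x_0)=0$, so equality holds on the left of (1), and the two distance laws from $x_0$ agree. If $P=\delta_{x_0}$, this gives $Q=P$. Otherwise $R(x_0)>0$ with positive probability, and $D(x_0)=0$ forces a second maximum point. The observation gives $Q=P$.

**(b)** Let $P$ and $Q$ both minimize $L_N(\mu,\cdot)$. Lemma 2 gives $\int D\,d\mu\le0$. Integrating (1) with $\varepsilon=1$ shows that equality holds on its left for $\mu$-almost every $x$. If $\mu$ is not a point mass, the observation gives $P=Q$. If $\mu=\delta_x$, only $\delta_x$ has zero loss.

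Existence and compact support follow from Lemma 2. Conversely, point masses are learnable, and every other compactly supported model is learnable by Theorem 4(a), proved independently in Section 8.5. ∎

### 8.3 Proof of Theorem 2 and Corollary 1

Rescale by $1/\sigma$, so that $P=\sum_j p_j\mathcal N(b_j,\Sigma_j)$ with $b_j=a_j/\sigma$. We need a margin independent of $\sigma$. Choose a block $t$ in which $a_1$ and $a_2$ differ, and write $\hat x=x_t$.

**Splitting a sample.** Let $v$ be a unit vector in that block. Put $z=\hat x-\hat y$ and $s=\|x-y\|$. Write the two numbers $\|x-y+v\|$ and $\|x-y-v\|$, in some order, as $\bar s+\tau$ and $\bar s-\tau$ with $\tau\ge0$. Since $\frac12(|z+v|+|z-v|)\le\sqrt{|z|^2+1}$, we have

$$0\le\bar s-s\le\psi(|z|),\qquad \tau\ge\frac{|\langle z,v\rangle|}{\sqrt{|z|^2+1}},$$

where $\psi(r)=\sqrt{r^2+1}-r$ decreases from $1$ to $0$. Apply the identity

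$$\tfrac12[(w+\tau)_++(w-\tau)_+]=w_++\tfrac12(\tau-|w|)_+$$

with $w=R(x)-\bar s$. It gives

$$\tfrac12[K(x,y+v)+K(x,y-v)]-K(x,y)\ \ge\ \tfrac12\mathbb E\big(\tau-|R(x)-\bar s|\big)_+-\psi(|z|).\tag{4}$$

Put $\beta=1/(10\sqrt m)$, and let $\zeta$ be uniform on $\{\|\zeta\|\le\beta\}$. Let $\mathcal E_j$ be the event that all $n$ samples lie within $\beta$ of $b_j$. There is $q\in(0,1]$, independent of $\sigma$, with $\mathbb P(\mathcal E_j)\ge q$ for $j=1,2$. Put $\gamma=q\beta/(2m)$, and fix $k\ge2$ with $\psi(k-1)\le\gamma$.

**The first mode.** Take $y=b_1+\zeta$, and choose $v$ uniformly among the $m$ coordinate vectors of the block. Let $A(x)$ be the mean of the left side of (4). Always $A(x)\ge-1$.

Suppose $|\hat x-\hat b_1|\ge k$. Then $|z|\ge k-1\ge1$, so at least one choice of $v$ has $\tau\ge5\beta$. On $\mathcal E_1$ we have $|R(x)-\bar s|\le2\beta+\gamma\le3\beta$. Hence

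$$A(x)\ge q\beta/m-\gamma=\gamma.$$

**The second mode.** Let $e$ be the unit vector in the direction $\hat b_2-\hat b_1$, and let $e'\perp e$ be another unit vector in the block. Take $v=e$ and $y=b_2+\zeta+Ue'$, with $U$ independent and uniform on $[-L,L]$. Let $B(x)$ be the mean of the left side of (4).

Given $x$ and $\zeta$, we have $|z|\ge|U-t_0|$ for some $t_0$. Therefore

$$\mathbb E\psi(|z|)\le\eta:=\frac1L\int_0^L\psi .$$

Fix $L$ so large that $\eta\le q\gamma/16$. Then $B\ge-\eta$ everywhere.

Suppose $|\hat x-\hat b_1|\le k$, and let $\sigma\to0$. Then $z=-|\hat b_2-\hat b_1|e+O(1)$. Uniformly in such $x$ and in $\zeta,U$, it follows that $\tau\to1$ and $\bar s-\|x-b_2-\zeta\|\to0$. On $\mathcal E_2$, the distance $R(x)$ is within $2\beta\le1/5$ of $\|x-b_2-\zeta\|$. So for small $\sigma$,

$$B(x)\ge q/4-\eta.$$

**Combining the moves.** In both regions we obtain

$$B(x)+\tfrac q8A(x)\ge q\gamma/16 .$$

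The two laws of $y$ have bounded densities, supported within fixed distances of $b_1$ and $b_2$. There the density of $P$ is bounded below independently of $\sigma$. So for some fixed $\varepsilon_0>0$, we can remove from $P$ mass $q\varepsilon_0/8$ with the first law and mass $\varepsilon_0$ with the second, and reinsert it at $y\pm v$. The resulting model $P'$ has $D\ge\varepsilon_0q\gamma/16$ and $W_1(P,P')\le2\varepsilon_0$. Now (2) proves Theorem 2.

For Corollary 1, openness follows from the Lipschitz bound in Lemma 1. Finitely supported laws with at least two atoms are dense, and each is a limit of the mixtures in Theorem 2. The learnable models lie in the complement of this open dense set. ∎

### 8.4 Proof of Theorem 3

Let $Z,Z_1,\dots,Z_n$ be independent standard normal variables, and put $M=\max_iZ_i$. We reduce the theorem to the following lemma and then prove the lemma.

**Lemma 3.** *Let $n\ge2$, and let $\Theta\ge0$ be independent of these variables with $\mathbb E\Theta<\infty$. Then*

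$$v\longmapsto\mathbb E\big(\sqrt vZ-M+\Theta(1-v)/2\big)_+$$

*is not constant on $(0,\infty)$.*

**The high-dimensional limit.** Put $P_v=\mathcal N(0,vI_d/d)$. By scaling, we may take $P=P_1$. For $|x|=r$, define

$$g_d(r,v)=\int K(x,y)\,P_v(dy),\qquad \omega_d(r)=\frac1{1+r}+\frac1{\sqrt d}.$$

Consider the two families

$$A_r(v)=\frac{(1+r)(1-v)_+}{\sqrt{r^2+1}+\sqrt{r^2+v}},\qquad B_\theta(v)=\frac{\mathbb E\big(\sqrt vZ-M+\theta(1-v)/2\big)_+}{1+\theta}.$$

They extend continuously to $r,\theta\in[0,\infty]$, with $A_\infty(v)=B_\infty(v)=(1-v)_+/2$. Join the two parameter intervals at $\infty$ to form a compact interval $\mathcal A$. Write $\Gamma_p$, $p\in\mathcal A$, for the combined family.

We claim that every sequence $(d,r)$ with $d\to\infty$ has a subsequence along which, for some $p\in\mathcal A$,

$$g_d(r,v)/\omega_d(r)\to\Gamma_p(v)\qquad\text{for every }v>0.\tag{5}$$

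Take $x=re_1$. Let $Y\sim P_v$ and $Y_i\sim P$ have first coordinates $\sqrt{v/d}\,Z$ and $Z_i/\sqrt d$. Then

$$|x-Y_i|-|x-Y|=\frac{2r(\sqrt vZ-Z_i)/\sqrt d+|Y_i|^2-|Y|^2}{|x-Y_i|+|x-Y|},$$

and $g_d(r,v)$ is the expected positive part of the minimum over $i\le n$. In probability, $|Y_i|^2\to1$ and $|Y|^2\to v$. If $r/\sqrt d\to0$ and $r\to r_0\in[0,\infty]$, the limit in (5) is $A_{r_0}$. If $\sqrt d/r\to\theta<\infty$, it is $B_\theta$. Expectations converge because

$$\big||x-y|-r\big|/\omega_d(r)\le\sqrt d\,|\langle y,e_1\rangle|+|y|^2+2|y|,$$

and the right side is bounded in $L^2(P_v)$ uniformly in $d$. This proves (5).

**Separation.** We next claim that there are finitely many $v_j>0$ and real $c_j$ with

$$\sum_jc_j=0,\qquad \sum_jc_j\Gamma_p(v_j)\ge2\quad\text{for all }p\in\mathcal A.\tag{6}$$

Otherwise, the subspace of $C(\mathcal A)$ formed by combinations with $\sum_jc_j=0$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability measure $\pi$ on $\mathcal A$ for which $\int\Gamma_p(v)\,\pi(dp)$ is independent of $v$.

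Take the symmetric second difference in $s=\sqrt v$ at $s=1$, with step $h\in(0,1)$. For each $A_r$ it is at least $h/2$. For each $B_\theta$ it is at least $-h^2$, because $B_\theta(s^2)+s^2/2$ is convex in $s$. Its $\pi$-average is zero. Letting $h\to0$ shows that $\pi$ gives no mass to the $A$-interval, including the joining point.

Thus $\pi$ lives on $0\le\theta<\infty$. A variable $\Theta$ with law proportional to $\pi(d\theta)/(1+\theta)$ has finite mean and contradicts Lemma 3. This proves (6).

**Return to finite dimension.** By (5) and (6), for all large $d$,

$$\sum_jc_jg_d(r,v_j)\ge\omega_d(r)\ge d^{-1/2}\qquad\text{for all }r\ge0 .$$

Fix such a $d$, and let $\tilde P_j$ be $P_{v_j}$ conditioned on a large ball. Since $K$ is 1-Lipschitz in $y$, the bound holds for the $\tilde P_j$ with right side $d^{-1/2}/2$. These laws have bounded, compactly supported densities. So $P'=P+\varepsilon_0\sum_jc_j\tilde P_j$ is a model for small $\varepsilon_0>0$, and (2) proves Theorem 3. ∎

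**Proof of Lemma 3.** Suppose the function is a constant $c$. Taking $v=1$ shows that $c>0$. Let $\bar Z$ be the mean of the $Z_i$. Then $W=M-\bar Z$ is nonnegative and independent of $\bar Z$. With $b=1+1/n$ and $u=v+1/n$, the assumption becomes

$$g(u):=\mathbb E(X_u-W)_+=c\quad(u>1/n),\qquad X_u=\sqrt uZ+\Theta(b-u)/2 .$$

The vector $(Z_i-\bar Z)_i$ is standard Gaussian in the hyperplane $\sum_iz_i=0$. In that hyperplane, $W$ is the gauge of the bounded simplex $\Delta=\{z:\max_iz_i\le1\}$. Polar coordinates with respect to $\Delta$ show that $W$ has density

$$\rho(w)=w^{n-2}\int_{\partial\Delta}e^{-w^2|z|^2/2}\,\nu(dz),\qquad w>0,$$

for a finite nonzero measure $\nu$. The same formula defines a Schwartz function on $\mathbb R$, satisfying

$$\rho(-w)=(-1)^n\rho(w),\qquad |\rho(w)-\rho_0w^{n-2}|\le C|w|^n,\qquad\rho_0>0.\tag{7}$$

*Step 1: $g=c$ on all of $(0,\infty)$.* Let $\phi$ and $\Phi$ be the normal density and distribution function. The function $I(z)=z\Phi(z)+\phi(z)$ is entire, and

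$$g(u)=\sqrt u\,\mathbb EI(z(u)),\qquad z(u)=\frac{\Theta(b-u)/2-W}{\sqrt u}.$$

Integrating $\phi$ along rays gives $|I(z)|\le C(1+|z|)^2e^{(\operatorname{Im}z)^2/2}$ everywhere. It also gives $|I(z)|\le C(1+|z|)$ on the double sector $|\operatorname{Im}z|\le|\operatorname{Re}z|/2$.

Fix $u_0\in(0,b)$ and a small $\eta>0$. Since $\Theta\le C(|z(u_0)|+W)$, on a small complex disc about $u_0$ we have

$$|z(u)-z(u_0)|\le\eta\,(|z(u_0)|+W).$$

If $|z(u_0)|\ge W$, then $z(u)$ lies in the sector. Otherwise $|z(u)|\le2W$ and $|\operatorname{Im}z(u)|\le2\eta W$. As $\mathbb E\Theta<\infty$ and $W$ has Gaussian tails, $I(z(u))$ has an integrable majorant on the disc. So $g$ is analytic on $(0,b)$. Since $1/n<b$, the claim follows.

*Step 2: information from large $u$.* Put $I_0(x)=\mathbb P(Z>x)$ and $I_k(x)=\mathbb E(Z-x)_+^k$ for $k\ge1$. Let $J_k(\kappa)=\mathbb EI_k(\kappa\Theta)$. We write $f\asymp h$ if $f/h$ eventually lies between two positive constants.

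For $u>b$, put $\alpha=u^{-1/2}$ and $\kappa=(u-b)/(2\sqrt u)$. Then $\alpha=1/(2\kappa)+O(\kappa^{-3})$, and

$$\mathbb EI_1(\kappa\Theta+\alpha W)=c\alpha .$$

Restricting to $\Theta\le1/\kappa$ and $W\le1$ shows that $\mathbb P(\Theta\le\theta)\le C\theta$ for all $\theta>0$. Hence $J_k(\kappa)=O(1/\kappa)$ for every $k$.

On $[0,\infty)$ we have $-I_1'=I_0\ge I_1$, because the mean excess of a standard normal variable there is at most $\sqrt{2/\pi}$. Thus for $x,h\ge0$,

$$(1-e^{-h})I_1(x)\le I_1(x)-I_1(x+h)\le hI_0(x).$$

Taking expectations and using $J_1(\kappa)\ge c\alpha$ gives

$$c\alpha\,\mathbb E(1-e^{-\alpha W})\le J_1(\kappa)-c\alpha\le\alpha\,\mathbb EW\,J_0(\kappa).$$

Therefore $J_1(\kappa)-c/(2\kappa)\asymp\kappa^{-2}$.

To pass from $J_1$ to $J_n$, use the Mellin transform

$$\int_0^\infty x^{s-1}I_k(x)\,dx=\frac{k!\,\Gamma(s)\,2^{-(s+k)/2-1}}{\Gamma((s+k)/2+1)},\qquad \operatorname{Re}s>0.$$

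The ratio of the transforms for $k=n$ and $k=1$ is a positive constant times $\mathbb EV^{s/2}$, where $V\sim\mathrm{Beta}(3/2,(n-1)/2)$. By uniqueness, $I_n(x)=C_n\mathbb EI_1(x/\sqrt V)$ for $x\ge0$. So $J_n(\kappa)=C_n\mathbb EJ_1(\kappa/\sqrt V)$. Since $V\le1$, there is $c_1>0$ with

$$J_n(\kappa)-c_1/\kappa\asymp\kappa^{-2}\qquad(\kappa\to\infty).\tag{8}$$

*Step 3: $H(u):=\mathbb E(-X_u-W)_+$ is $C^\infty$ on $[0,b/2]$.* Define $\chi(x)=\int_{\mathbb R}(x-w)_+\rho(w)\,dw$. By (7),

$$\chi(x)=\mathbb E(x-W)_++(-1)^n\mathbb E(x+W)_+ .$$

Step 1 and the identity $t_+=t+(-t)_+$ now give

$$\mathbb E\chi(X_u)=c+(-1)^n\big[\mathbb EX_u+\mathbb EW+H(u)\big].$$

As $\mathbb EX_u$ is affine in $u$, it suffices to show that the left side is smooth.

Put $\chi_u(x)=\mathbb E\chi(x+\sqrt uZ)$. Its first derivative is bounded. Since $\chi''=\rho$, its higher derivatives decay rapidly, uniformly for $u\in[0,b/2]$. By the heat equation,

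$$\frac{d^k}{du^k}\,\chi_u\big(\theta(b-u)/2\big)=2^{-k}\big[(\partial_x^2-\theta\partial_x)^k\chi_u\big]\big(\theta(b-u)/2\big).$$

For each $k$, this is $O(1+\theta)$, uniformly on $[0,b/2]$. Since $\mathbb E\Theta<\infty$, we may differentiate under the expectation any number of times.

*Step 4: $H$ is not smooth at $0$.* Now put $\kappa=(b-u)/(2\sqrt u)$ and let $u\downarrow0$. By symmetry of $Z$, the substitution $w=\sqrt u\,t$, and (7),

$$H(u)=u\,\mathbb E\int_0^\infty(Z-\kappa\Theta-t)_+\,\rho(\sqrt u\,t)\,dt=\frac{\rho_0\,u^{n/2}}{n(n-1)}J_n(\kappa)+O\big(u^{n/2+1}J_{n+2}(\kappa)\big).$$

Here $1/\kappa=(2/b)\sqrt u\,(1+O(u))$, so the error term is $O(u^{(n+3)/2})$. By (8), there is $c_2>0$ with

$$H(u)-c_2u^{(n+1)/2}\asymp u^{(n+2)/2}.$$

By Taylor's theorem, a smooth function cannot be $\asymp u^p$ at $0$ for a noninteger $p$. If $n$ is even, $H$ violates this. If $n$ is odd, $H-c_2u^{(n+1)/2}$ does. Either case contradicts Step 3. ∎

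### 8.5 Proof of Theorem 4

For any ground truth $\mu$, let $\mu'$ be the law of $X\pm R(X)$. By (3), $G(y)=\int|z-y|\,(\mu'-\mu)(dz)$. Its right derivative is

$$G'_+(y)=2(\mu'-\mu)\big((-\infty,y]\big).\tag{9}$$

So $G$ is constant on $[a,b]$ exactly when $\mu'$ and $\mu$ have the same clipped law.

For $x\ge b$, the point $x-R(x)$ is the largest sample, and $\operatorname{clip}(x+R(x))=b$. Neither depends on $x$. The case $x\le a$ is symmetric. The clipped law of $\mu'$ is therefore obtained from that of $\mu$ by one step of the chain. Hence

$$G\text{ is constant on }[a,b]\iff\text{the law of }\operatorname{clip}(X)\text{ is stationary.}\tag{10}$$

**(a)** Let $p_a,p_b>0$ be the $P$-masses of the left and right thirds of $[a,b]$. From any point, with probability at least $p_a^n/2$, all samples lie in the left third and the chain jumps to the nearest one. Then, with probability at least $p_b^n/2$, all new samples lie in the right third and the chain jumps left. That jump has length at least $(b-a)/3$, so it ends at $a$ after clipping.

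Thus the chain is at $a$ after two steps with probability at least $\lambda=(p_ap_b)^n/4$, from every start. The same holds for $b$. By Doeblin's theorem, there is a unique stationary law $\pi_P$, and the total variation distance to it after $2k$ steps is at most $(1-\lambda)^k$. Both endpoints have stationary mass at least $\lambda$.

Take $\mu=\pi_P$. By (10), $G$ is constant on $[a,b]$. Since $\pi_P$ is supported there, $G(y)\le G(\operatorname{clip}(y))$ for all $y$. By Lemma 2, $P$ is a minimizer.

**(b)** Lemma 2 makes $G$ constant on $[a,b]$. Apply (10) and uniqueness of the stationary law.

**(c)** Let $f$ and $F$ be the density and distribution function of $\mu$. Take $f=0$ outside the open interval $\Omega=\{0<F<1\}$, including at $\pm\infty$. Let $P$ be the minimizer.

Since $\mu$ is not a point mass, $\max G>0$. If $P=\delta_y$, then $G(y)=0$, so $P$ is not a point mass. Also $\operatorname{supp}P\subset\bar\Omega$, since projecting an outside point $y$ with $G(y)>0$ onto $\bar\Omega$ strictly increases $G$.

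Suppose the support has a gap $(y_1,y_2)$, with both endpoints in the support. As $G$ is maximal at both ends, its minimum over $[y_1,y_2]$ is attained at an interior point $y_0\in\Omega$.

Let $Y_-$ and $Y_+$ be the nearest of the $n$ samples to the left and right of the gap, with values $-\infty$ and $+\infty$ if there is none. A new sample at $y$ in the gap is nearest to the outcomes between $m_-=(y+Y_-)/2$ and $m_+=(y+Y_+)/2$. Hence, on the gap,

$$G'(y)=\mathbb E[F(m_-)+F(m_+)]-2F(y).$$

This function is Lipschitz and vanishes at $y_0$.

Put $\varphi=f\circ F^{-1}$ on $(0,1)$ and $\varphi(0)=\varphi(1)=0$. It is concave, because it is nonnegative and its derivative $(\log f)'\circ F^{-1}$ is nonincreasing. Since $f=\varphi\circ F$, Jensen's inequality gives, almost everywhere on the gap,

$$G''(y)=\tfrac12\mathbb E[f(m_-)+f(m_+)]-2f(y)\le\varphi\big(F(y)+G'(y)/2\big)-2f(y).$$

The right side is continuous near $y_0$ and equals $-f(y_0)<0$ there. So $G$ is strictly concave near a local minimum, which is impossible. The support has no gap, and it is compact by Lemma 2. ∎

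**The uniform example.** Let $N=2$, let $\mu$ be uniform on $[0,1]$, and let $P$ be uniform on $[1/6,5/6]$. Then $\mu'$ is the equal mixture of the laws of $Y$ and $2X-Y$, where $Y\sim P$. For $0\le y\le1$, formula (9) gives

$$G'(y)=P((-\infty,y])-\big(\tfrac32y-\tfrac14\big).$$

This is positive below $1/6$, zero on $[1/6,5/6]$, and negative above $5/6$. Moving $y$ outward from $[0,1]$ cannot increase $G$. By Lemma 2, $P$ is the minimizer.
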